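# WITHOUT THE MONGE–AMPÈRE EQUATION: A FIRST-ORDER PROOF OF THE FULL-SPACE JKO CERTIFICATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Jordan–Kinderlehrer–Otto (JKO) step can be certified against nonsmooth competitors without differentiating their transport maps. We give such a proof of the full-space residual certificate of Anonymous (2026), under the same hypotheses and with the same sharp constants. It rests on one volume inequality, obtained by applying Brunn–Minkowski to the cells of a discretized source. One test function in that inequality gives convexity of entropy, and another gives its tangent inequality. The rest is strong convexity in a Hilbert space. Alexandrov's theorem, the Monge–Ampère equation, matrix-valued measures, and integration by parts are not used.

## 1 INTRODUCTION

One step of the JKO scheme (Jordan et al., 1998) moves a law $\mu$ to a minimizer of

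$$\mathcal J_{h,\mu}(\nu)=\mathcal F(\nu)+\frac{W_2^2(\nu,\mu)}{2h},\qquad h>0. \tag{1}$$

Theorem 1 of Anonymous (2026), which we call the source paper, bounds the error of a proposed step by the norm of an explicit residual. The proposal is smooth, but its competitors are arbitrary Brenier maps. Their entropy is the main difficulty.

The source paper meets this difficulty with the second-order theory of convex functions. It expresses a competitor's entropy through the Alexandrov Hessian and the almost-everywhere Monge–Ampère equation. It then integrates by parts against the distributional Hessian, using a divergence identity for inverse Hessians and the sign of the singular part. Existence takes a separate compactness argument.

We ask: *must the competitor be differentiated at all?* It need not be. Once the source is replaced by finitely many atoms, each target splits into cells, one per atom. Averages of corresponding cells have large volume by Brunn–Minkowski, and they overlap only in null sets by monotonicity. These two observations supply both entropy inequalities that the certificate needs.

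**Related work.** Convexity of entropy along averages of Brenier maps is classical, and its standard proof uses Jacobians (McCann, 1997; Ambrosio et al., 2008, Chapter 9). Our Lemma 2 is an integrated form of the density inequality behind that proof, so its statement is not new. The singular-Hessian route to tangent inequalities appears in Cordero-Erausquin (2002) and Cordero-Erausquin et al. (2004). Salim et al. (2020, Lemma 4) give an abstract supporting inequality, and Cheng et al. (2023) study inexact JKO steps in the same framework. That lemma takes generalized-geodesic convexity and a strong subgradient as hypotheses; for entropy, verifying them is the difficult part. Eulerian and entropic arguments avoid Jacobians (Daneri & Savaré, 2008; Gentil et al., 2018), but concern optimal transport between the two laws being compared. The certificate couples those laws through a third one.

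The closest antecedent is Benamou et al. (2016, Lemmas 2.3–2.4 of the arXiv version). They apply Brunn–Minkowski to Laguerre cells to obtain a convex discretization of (1), and prove convergence of its minimizers. The cell idea is theirs. We turn it into a proof of a weighted continuum inequality. Magnabosco et al. (2022) derive entropy convexity from an assumed volume bound on displacement interpolants. Differentiating a Brunn–Minkowski-type inequality at an endpoint follows Bobkov & Ledoux (2000), and the Cauchy-sequence existence argument follows Ambrosio et al. (2008, Chapter 4). Our contribution is the direct proof of Lemma 2 and the reduction of the certificate to two choices of its test function.

## 2 SETTING: ONE SOURCE AND THREE CLASSICAL INPUTS

We keep the hypotheses of the source paper. The energy on $\mathcal P_2(\mathbb R^d)$ is

$$\mathcal F(\nu)=\mathrm{Ent}(\nu)+\int V\,d\nu+\frac12\iint W(x-y)\,d\nu(x)\,d\nu(y), \tag{2}$$

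where $\mathrm{Ent}(\nu)=\int\rho\log\rho\,dy$ if $\nu$ has a density $\rho$, and $\mathrm{Ent}(\nu)=+\infty$ otherwise. The functions $V,W$ are $C^2$, and they and their derivatives grow at most polynomially. Moreover $\nabla^2V\succeq\lambda I$ for some $\lambda\ge0$, and $W$ is even and convex.

The source $\mu$ has a positive $C^1$ density $\rho_\mu$, finite entropy, and score $s_\mu=\nabla\log\rho_\mu\in L^2(\mu)$. Its moments are finite up to the order required by the growth of $V$ and $W$. A *candidate* is a map $T=\nabla u$, with $u\in C^3$, such that

$$mI\preceq K:=DT\preceq MI,\qquad \sup_x\|D^2T(x)\|<\infty,\qquad m>0. \tag{3}$$

From now on, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu;\mathbb R^d)$, and $\mathrm{vol}$ is Lebesgue measure. Beyond calculus and basic measure theory, we use three results.

**(F1) Basic optimal transport** (Brenier, 1991; Santambrogio, 2015, Chapters 1 and 5). The distance $W_2$ metrizes weak convergence together with convergence of second moments. Any two laws in $\mathcal P_2$ have an optimal coupling. Its support is monotone: $(y-y')\cdot(x-x')\ge0$ for any two of its points $(x,y),(x',y')$. If the first marginal $\sigma$ is absolutely continuous, the optimal coupling is unique and equals $(\mathrm{Id},S)_\#\sigma$, where the *Brenier map* $S$ is the gradient of a convex function. Conversely, every such gradient in $L^2(\sigma)$ is the Brenier map to its image law.

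**(F2) Brunn–Minkowski.** For compact $A,B\subset\mathbb R^d$ and $0<t<1$,

$$\mathrm{vol}\big((1-t)A+tB\big)\ge\mathrm{vol}(A)^{1-t}\,\mathrm{vol}(B)^t. \tag{4}$$

The Hadwiger–Ohmann proof is a short induction on unions of boxes and involves no transport (Gardner, 2002).

**(F3) Lower semicontinuity.** Relative entropy with respect to the standard Gaussian $\gamma_d$ is well defined in $[0,\infty]$ and weakly lower semicontinuous (Ambrosio et al., 2008, Section 9.4). Since
$$\mathrm{Ent}(\nu)=\mathrm{KL}(\nu\|\gamma_d)-\tfrac12\int|y|^2d\nu-\tfrac d2\log2\pi,$$
entropy is well defined in $(-\infty,\infty]$ and $W_2$-lower semicontinuous on $\mathcal P_2$.

By (F1), the Brenier maps from $\mu$ form a convex set that parametrizes $\mathcal P_2$. On this set the objective is

$$\begin{aligned}P_h(S)&:=\mathcal J_{h,\mu}(S_\#\mu)=\mathrm{Ent}(S_\#\mu)+Q(S),\\ Q(S)&:=\int\Big[V(S)+\frac{|S-x|^2}{2h}\Big]d\mu+\frac12\iint W(S(x)-S(y))\,d\mu(x)\,d\mu(y).\end{aligned} \tag{5}$$

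No term equals $-\infty$, because $V$ has an affine minorant and $W\ge W(0)$. Each term is therefore finite for a finite-energy law.

## 3 THE CERTIFICATE FROM ONE VOLUME INEQUALITY

Put $\alpha_h=\lambda+h^{-1}$. The residual of a candidate is

$$r_h[T](x)=\nabla V(T(x))+\int\nabla W(T(x)-T(y))\,d\mu(y)+\frac{T(x)-x}{h}+K(x)^{-1}\{s_\mu(x)-\nabla\log\det K(x)\}. \tag{6}$$

**Theorem 1** (Full-space residual certificate; Anonymous, 2026). *The functional $\mathcal J_{h,\mu}$ has exactly one minimizer $\nu^\star$ in $\mathcal P_2$. Let $S^\star$ be its Brenier map from $\mu$, and let $T$ be a candidate. If $S$ is the Brenier map from $\mu$ to any finite-energy law $\eta$, then*

$$\mathcal J_{h,\mu}(\eta)\ge P_h(T)+\langle r_h[T],S-T\rangle+\frac{\alpha_h}2\|S-T\|^2. \tag{7}$$

*For every $R\ge\|r_h[T]\|$,*

$$0\le P_h(T)-\mathcal J_{h,\mu}(\nu^\star)\le\frac{R^2}{2\alpha_h},\qquad W_2(T_\#\mu,\nu^\star)\le\|T-S^\star\|\le\frac R{\alpha_h}. \tag{8}$$

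*Translating a Gaussian equilibrium gives equality in the upper bounds.*

The next two statements carry the proof. In both, $\mu\in\mathcal P_2$ need only be absolutely continuous. For $k=0,1$, let $S_k$ be the Brenier map from $\mu$ to a law $\eta_k=\rho_k\,dy\in\mathcal P_2$. Fix Borel representatives, and for $0<t<1$ put

$$S_t=(1-t)S_0+tS_1,\qquad w_k=\rho_k\circ S_k,\qquad w_t=w_0^{1-t}w_1^t.$$

Since $0<\rho_k<\infty$ holds $\eta_k$-almost everywhere, these weights are positive and finite $\mu$-almost everywhere.

**Lemma 2** (Volume inequality). *For every Borel function $f\ge0$,*

$$\int\frac{f(S_t)}{w_t}\,d\mu\le\int f(y)\,dy. \tag{9}$$

**Proposition 3** (Chord and tangent for entropy). *Suppose $\eta_0$ and $\eta_1$ have finite entropy. Then*

$$\mathrm{Ent}((S_t)_\#\mu)\le(1-t)\,\mathrm{Ent}(\eta_0)+t\,\mathrm{Ent}(\eta_1). \tag{10}$$

*If also $\rho_0$ is positive and $C^1$, with $\nabla\log\rho_0\in L^2(\eta_0)$, then*

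$$\mathrm{Ent}(\eta_1)\ge\mathrm{Ent}(\eta_0)+\big\langle(\nabla\log\rho_0)\circ S_0,\;S_1-S_0\big\rangle. \tag{11}$$

**Proof mechanism.** Lemma 2 is (4) summed over cells (Appendix A). Taking $f$ to be the density of $(S_t)_\#\mu$ gives (10). Taking $f$ to be a cutoff of $\rho_0$ and differentiating at $t=0$ gives (11) (Appendix B). The remaining part $Q$ of the objective is $\alpha_h$-convex by pointwise inequalities. Thus $P_h$ is strongly convex with subgradient $r_h[T]$ at $T$, which yields Theorem 1 (Appendix C).

## 4 SCOPE AND CONCLUSION

Every assertion of the source paper's Theorem 1 is recovered, and none of that paper's lemmas is assumed. Its separate results on audits and physical time are not treated here. The table records the simplification.

| Step | Source paper | This proof |
|---|---|---|
| Entropy of a nonsmooth competitor | Alexandrov Hessian and Monge–Ampère equation | Brunn–Minkowski on finitely many cells |
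| Convexity of entropy | Almost-everywhere Jacobians and concavity of $\log\det$ | One test function in (9) |
| Tangent inequality | Inverse-Hessian divergence identity, Hessian measure, integration by parts | A second test function in (9) |
| Existence | Coercivity and compactness of couplings | Minimizing sequences are Cauchy |

The argument also shows what smoothness of the candidate is for. Condition (3) is used only to show that $T_\#\mu$ has a positive $C^1$ density, to compute its score, and to check integrability. The comparison with competitors uses no derivative of either map.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been checked by a proof assistant.

## A THE VOLUME INEQUALITY: PROOF OF LEMMA 2

### A.1 Reduction to compact sets

Call a compact set $E$ *good* if the restrictions to $E$ of $S_0,S_1,\log w_0,\log w_1$ are finite and continuous. It suffices to prove, for every good $E$, that

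$$\int_E\frac{d\mu}{w_t}\le\mathrm{vol}(S_t(E)). \tag{A.1}$$

Indeed, given a Borel set $B$, Lusin's theorem provides good sets $E_j\subset S_t^{-1}(B)$ with $\mu(S_t^{-1}(B)\setminus E_j)\le2^{-j}$. Their indicators converge almost everywhere to that of $S_t^{-1}(B)$. Fatou's lemma and (A.1) give (9) for $f=\mathbf 1_B$. Linearity and monotone convergence give it for all $f\ge0$.

### A.2 Replacing the source by atoms

Fix $\delta>0$ and a good $E$ with $\mu(E)>0$. The continuous surjection $S_k:E\to S_k(E)$ between compact sets is a quotient map, and $\rho_k\circ S_k$ is continuous on $E$. Hence the restriction of $\rho_k$ to $S_k(E)$ is continuous. It follows that

$$G_k=\big\{(x,y)\in E\times S_k(E):\ |y-S_k(x)|\le\delta,\ \ \rho_k(y)\le(1+\delta)\,w_k(x)\big\}$$

is a compact neighborhood of the graph of $S_k|_E$, relative to $E\times S_k(E)$.

Let $\sigma=\mu|_E$. Choose finitely supported measures $\sigma_n$ on $E$, with the same mass as $\sigma$, that converge weakly to $\sigma$. After normalization, (F1) applies to these measures. Let $\pi_k^n$ be an optimal coupling of $\sigma_n$ and $(S_k)_\#\sigma$.

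These couplings live on the compact set $E\times S_k(E)$. Any weak limit point couples $\sigma$ with $(S_k)_\#\sigma$ at cost
$$\lim_nW_2^2(\sigma_n,(S_k)_\#\sigma)=W_2^2(\sigma,(S_k)_\#\sigma).$$
It is therefore optimal, and (F1) identifies it as $(\mathrm{Id},S_k)_\#\sigma$. This measure is carried by the graph, so the portmanteau theorem gives

$$\varepsilon_n:=\pi_0^n(G_0^c)+\pi_1^n(G_1^c)\longrightarrow0. \tag{A.2}$$

### A.3 Summing over cells

Fix $n$ and write $\sigma_n=\sum_ip_i\delta_{x_i}$ with distinct points $x_i$. Define compact, possibly empty, cells

$$A_{k,i}=\{y:(x_i,y)\in G_k\cap\operatorname{supp}\pi_k^n\},\qquad A_{t,i}=(1-t)A_{0,i}+tA_{1,i}.$$

By the first condition in $G_k$, every $A_{t,i}$ lies in the closed $\delta$-neighborhood $N_\delta$ of $S_t(E)$.

*The averaged cells overlap in null sets.* Let $i\ne j$. Monotonicity of $\operatorname{supp}\pi_k^n$ gives

$$(y-y')\cdot(x_i-x_j)\ge0\qquad(y\in A_{k,i},\ y'\in A_{k,j},\ k=0,1).$$

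This inequality is linear in $(y,y')$, so it also holds for $y\in A_{t,i}$ and $y'\in A_{t,j}$. If $y$ and $y'$ both lie in $A_{t,i}\cap A_{t,j}$, exchanging them gives equality. The intersection thus lies in a hyperplane, and

$$\sum_i\mathrm{vol}(A_{t,i})\le\mathrm{vol}(N_\delta). \tag{A.3}$$

*The averaged cells are large.* Put $q_i=\min_{k=0,1}\pi_k^n(\{x_i\}\times A_{k,i})$. Then $q_i\le p_i$ and $\sum_i(p_i-q_i)\le\varepsilon_n$. The second marginal of $\pi_k^n$ is at most $\eta_k$, so the second condition in $G_k$ gives

$$q_i\le\int_{A_{k,i}}\rho_k\,dy\le(1+\delta)\,w_k(x_i)\,\mathrm{vol}(A_{k,i}),\qquad k=0,1.$$

Take the geometric mean of these two bounds with weights $1-t$ and $t$, and apply (4):

$$q_i\le(1+\delta)\,w_t(x_i)\,\mathrm{vol}(A_{t,i}). \tag{A.4}$$

Dividing by $w_t(x_i)$, summing, and using (A.3), we obtain

$$\int\frac{d\sigma_n}{w_t}=\sum_i\frac{p_i}{w_t(x_i)}\le(1+\delta)\,\mathrm{vol}(N_\delta)+\frac{\varepsilon_n}{\min_Ew_t}.$$

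Let $n\to\infty$, using (A.2) and continuity of $1/w_t$ on $E$. Then let $\delta\downarrow0$, so that $N_\delta$ decreases to the compact set $S_t(E)$. This proves (A.1). □

## B TWO TEST FUNCTIONS: PROOF OF PROPOSITION 3

Finite entropy means that $\log w_k\in L^1(\mu)$, with $\int\log w_k\,d\mu=\mathrm{Ent}(\eta_k)$.

### B.1 The chord inequality

Applied to indicators of Lebesgue-null sets, (9) shows that $(S_t)_\#\mu$ has a density $\rho_t$. Use $\log a\le a-1$, and then (9) with $f=\rho_t$:

$$\mathrm{Ent}((S_t)_\#\mu)-\int\log w_t\,d\mu=\int\log\frac{\rho_t(S_t)}{w_t}\,d\mu\le\int\frac{\rho_t(S_t)}{w_t}\,d\mu-1\le0.$$

This is (10).

### B.2 The tangent inequality

Put $v=S_1-S_0\in L^2(\mu)$ and $\ell=\log(w_1/w_0)\in L^1(\mu)$. Then

$$\int\ell\,d\mu=\mathrm{Ent}(\eta_1)-\mathrm{Ent}(\eta_0),\qquad\frac1{w_t}=\frac{e^{-t\ell}}{w_0}\ge\frac{1-t\ell}{w_0}.$$

Let $\chi\in C_c^1(\mathbb R^d)$ be nonnegative, and set $f=\chi\rho_0\in C^1_c(\mathbb R^d)$ and $\Omega=S_0^{-1}(\operatorname{supp}\chi)$. The left integrand in (9) is nonnegative, so we may restrict that integral to $\Omega$. This gives

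$$\Phi(t):=\int_\Omega\frac{f(S_0+tv)\,(1-t\ell)}{w_0}\,d\mu\ \le\ \int f\,dy=\int\chi(S_0)\,d\mu=\Phi(0).$$

On $\Omega$, the weight $w_0=\rho_0(S_0)$ is bounded below by a positive constant. Since $f$ is bounded and Lipschitz, the difference quotients of the integrand at $t=0$ are bounded by a constant times $|v|+|\ell|\in L^1(\mu)$. Dominated convergence yields

$$0\ge\Phi'(0^+)=\int\Big[\nabla\chi(S_0)\cdot v+\chi(S_0)\big\{(\nabla\log\rho_0)(S_0)\cdot v-\ell\big\}\Big]d\mu,$$

where we used that the last integrand vanishes outside $\Omega$.

Now take $\chi(y)=\chi_1(y/n)$ for a fixed cutoff with $\chi_1(0)=1$, and let $n\to\infty$. The first term contributes $O(\|v\|/n)$. The expression in braces is integrable by Cauchy–Schwarz, so dominated convergence gives
$$\int(\nabla\log\rho_0)(S_0)\cdot v\,d\mu\le\int\ell\,d\mu.$$
This is (11). □

## C STRONG CONVEXITY: PROOF OF THEOREM 1

### C.1 The supporting inequality

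By (3), the function $x\mapsto u(x)-x\cdot y$ is strongly convex and so has exactly one critical point for each $y$. Thus $T$ is bijective, and it is a $C^2$ diffeomorphism by the inverse function theorem. The law $T_\#\mu$ has the positive $C^1$ density $\rho_0$ determined by

$$\log\rho_0(T)=\log\rho_\mu-\log\det K.$$

Differentiating and using the symmetry of $K$ gives

$$(\nabla\log\rho_0)(T)=K^{-1}\{s_\mu-\nabla\log\det K\}. \tag{C.1}$$

Condition (3) bounds $K^{-1}$, $\log\det K$, and $\partial_i\log\det K=\operatorname{tr}(K^{-1}\partial_iK)$. Hence $T_\#\mu$ has finite entropy and a square-integrable score. Since $T$ grows at most linearly, the moment assumption gives $Q(T)<\infty$, $\nabla V(T)\in L^2(\mu)$, and $\nabla W(T(x)-T(y))\in L^2(\mu\otimes\mu)$. In particular $r_h[T]\in L^2(\mu)$.

Let $v=S-T$. Integrating the pointwise tangent inequalities for $V$, $W$, and the square gives

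$$\begin{aligned}Q(S)-Q(T)\ge{}&\Big\langle\nabla V(T)+\frac{T-\mathrm{Id}}h,\,v\Big\rangle+\frac{\alpha_h}2\|v\|^2\\&+\frac12\iint\nabla W(T(x)-T(y))\cdot(v(x)-v(y))\,d\mu(x)\,d\mu(y).\end{aligned}$$

Because $\nabla W$ is odd, the last term equals $\iint\nabla W(T(x)-T(y))\cdot v(x)\,d\mu(x)\,d\mu(y)$. Add (11) with $S_0=T$ and $S_1=S$, and substitute (C.1). The result is (7).

### C.2 Existence and uniqueness

Let $\mathcal J^\star=\inf\mathcal J_{h,\mu}$. Completing the square in (7) gives

$$P_h(T)-\frac{R^2}{2\alpha_h}\le\mathcal J^\star\le P_h(T). \tag{C.2}$$

The identity is always a candidate, so $\mathcal J^\star$ is finite. For Brenier maps $S_0,S_1$ to finite-energy laws, (10) and the pointwise chord inequalities for $Q$ give

$$\mathcal J^\star\le P_h(S_t)\le(1-t)P_h(S_0)+tP_h(S_1)-\frac{\alpha_h}2t(1-t)\|S_1-S_0\|^2. \tag{C.3}$$

Let $(U_n)$ be a minimizing sequence of Brenier maps. At $t=1/2$, (C.3) yields
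$$\frac{\alpha_h}8\|U_n-U_j\|^2\le\frac{P_h(U_n)+P_h(U_j)}2-\mathcal J^\star.$$
So $U_n$ converges in $L^2(\mu)$ to some $U$, and $(U_n)_\#\mu\to\nu^\star:=U_\#\mu$ in $W_2$.

Along this sequence the transport term converges, and entropy is lower semicontinuous by (F3). The potential and interaction terms are lower semicontinuous by the portmanteau theorem, since $V$ minus its tangent at $0$, and $W-W(0)$, are continuous and nonnegative, and the means converge. Thus $\nu^\star$ is a minimizer.

Let $S^\star$ be its Brenier map. In (C.3), take $S_0=S^\star$ and $S_1=S$, subtract $\mathcal J^\star$, divide by $t$, and let $t\downarrow0$:

$$P_h(S)-\mathcal J^\star\ge\frac{\alpha_h}2\|S-S^\star\|^2. \tag{C.4}$$

This proves uniqueness.

### C.3 Gap and radius

The gap bound in (8) is (C.2). For the radius, put $D=\|T-S^\star\|$. Apply (C.4) at $T$ and (7) at $S^\star$:

$$\frac{\alpha_h}2D^2\le P_h(T)-\mathcal J^\star\le RD-\frac{\alpha_h}2D^2.$$

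Hence $D\le R/\alpha_h$. The coupling $(T,S^\star)_\#\mu$ gives $W_2(T_\#\mu,\nu^\star)\le D$.

### C.4 Sharpness

We verify the source paper's example. Take $\lambda>0$, $V(x)=\lambda|x|^2/2$, $W=0$, $\mu=N(0,\lambda^{-1}I)$, and $T_a(x)=x+a$. Then

$$r_h[T_a]=\lambda(x+a)+a/h-\lambda x=\alpha_ha.$$

At $a=0$, (8) shows that $S^\star=\mathrm{Id}$. Translations preserve entropy and $\mu$ is centered, so $P_h(T_a)-\mathcal J^\star=\alpha_h|a|^2/2$. Translations are also Brenier maps, so $W_2((T_a)_\#\mu,\nu^\star)=\|T_a-S^\star\|=|a|$. With $R=\alpha_h|a|$, every upper bound in (8) is an equality. □
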